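# Box-Mengerian Hypergraphs, Perfect Graphs, and Equitable Subpartitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, and Zang proved that equitably subpartitionable (ESP) hypergraphs are box-Mengerian, and that quasi-equitably subpartitionable (QESP) hypergraphs are box-half-Mengerian. We study the converses. We show that a hypergraph is box-Mengerian if and only if, for every positive length function, its shortest edges are the maximal cliques of a box-perfect graph. It follows that the first converse is equivalent to the conjecture of Ding, Zang, and Zhao that every box-perfect graph is ESP. We prove this conjecture for chordal graphs; the general case remains open. We disprove the second converse. We also show that every box-Mengerian hypergraph has maximum integral packings with linearly independent support, and that a maximum integral packing can be found in polynomial time from a shortest-edge oracle.

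*MSC subject classification.* 90C10, 90C27, 05C17.

*Key words.* Hypergraph, perfect graph, box-total dual integrality, packing, covering.

## 1 Introduction

A rational linear system is *totally dual integral* (TDI) if the dual program has an integral optimal solution for every integral objective with finite optimum. It is *box-TDI* if it remains TDI after adding any bounds $l\le x\le u$, where $l,u$ are rational and entries of $u$ may be $+\infty$. Asking only for half-integral dual solutions gives the notion of a *box-TDI/2* system.

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with edge-vertex incidence matrix $A$. We always assume $\mathcal E\ne\emptyset$ and $\emptyset\notin\mathcal E$. Consider the two systems

$$Ax\ge \mathbf 1,\quad x\ge \mathbf 0, \tag{1.1}$$

$$Ax\le \mathbf 1,\quad x\ge \mathbf 0. \tag{1.2}$$

The hypergraph is *Mengerian*, *box-Mengerian*, or *box-half-Mengerian* if (1.1) is TDI, box-TDI, or box-TDI/2, respectively. Following Cameron and Edmonds (see [1, 10]), a graph is *box-perfect* if (1.2) is box-TDI for the hypergraph of its maximal cliques.

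A *collection* is a multiset. For a collection $\Lambda$ of edges, let $d_\Lambda=\sum_{C\in\Lambda}\chi^C$ be its degree vector. The hypergraph is *ESP* if for every $\Lambda$ there are edge collections $\Lambda_1,\Lambda_2$ with

(E1) $|\Lambda_1|+|\Lambda_2|\ge|\Lambda|$;

(E2) $d_{\Lambda_1}+d_{\Lambda_2}\le d_\Lambda$;

(E3) $d_{\Lambda_1},d_{\Lambda_2}\le\lceil d_\Lambda/2\rceil$.

It is *QESP* if the same holds with (E3) replaced by

(E3′) $d_{\Lambda_1},d_{\Lambda_2}\le2\lceil d_\Lambda/4\rceil$;

(E4) $|d_{\Lambda_1}(v)-d_{\Lambda_2}(v)|\le2$ whenever (E2) is tight at $v$.

A *graph* is *ESP* if for every collection $\Lambda$ of maximal cliques there are collections $\Lambda_1,\Lambda_2$ of maximal cliques with
$$|\Lambda_1|+|\Lambda_2|\le|\Lambda|,\qquad d_{\Lambda_1}+d_{\Lambda_2}\ge d_\Lambda,\qquad d_{\Lambda_1},d_{\Lambda_2}\ge\lfloor d_\Lambda/2\rfloor .$$

The ESP property originates with Ding and Zang [8]. Chen, Chen, and Zang [2] proved that ESP hypergraphs are box-Mengerian and that QESP hypergraphs are box-half-Mengerian. Ding, Zang, and Zhao [10] proved that ESP graphs are box-perfect, and conjectured the converse. Lancini and Pisanu [13] recently found box-TDI polyhedra with no ESP description, in the setting of arbitrary integral matrices and right-hand sides.

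The purpose of this paper is to examine whether these criteria are necessary for hypergraphs. Our starting point is that the box versions of (1.1) and (1.2) have the same local structure. Call $\mathcal H$ *level* if some positive $h\in\mathbb Q^V$ satisfies $h(C)=1$ for all $C\in\mathcal E$. Every uniform hypergraph is level. When a family of sets is said to be the maximal cliques of a graph, the vertex set of that graph is the union of the family.

**Theorem 1.1** *For a level hypergraph $\mathcal H$, the following are equivalent:*

*(i) system (1.1) is box-TDI;*

*(ii) system (1.2) is box-TDI;*

*(iii) the edges of $\mathcal H$ are the maximal cliques of a box-perfect graph.*

Without "box", neither of (i) and (ii) implies the other, even for 3-uniform hypergraphs. The transversals of $\{a,a'\},\{b,b'\},\{c,c'\}$ other than $\{a,b,c\}$ form a Mengerian hypergraph, but they are not the maximal cliques of any graph. The 3-sun is perfect, but its four triangles do not form a Mengerian hypergraph.

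**Theorem 1.2** *In the following statements, lengths and weights are positive rational functions on the vertices.*

*(a) A hypergraph is box-Mengerian (resp. ESP) if and only if, for every length function, its shortest edges are the maximal cliques of a box-perfect (resp. ESP) graph.*

*(b) A graph is box-perfect (resp. ESP) if and only if, for every weight function, its heaviest cliques form a box-Mengerian (resp. ESP) hypergraph.*

So the two converse problems coincide, and both reduce to a statement resembling Kőnig's edge-colouring theorem. A *matching* is a collection of pairwise disjoint edges.

**Corollary 1.3** *The following assertions are equivalent:*

*(i) every box-Mengerian hypergraph is ESP;*

*(ii) every box-perfect graph is ESP;*

*(iii) in every uniform box-Mengerian hypergraph, each edge collection $\Lambda$ with $d_\Lambda\le\mathbf 2$ satisfies $d_\Lambda=d_{M_1}+d_{M_2}$ for two matchings $M_1,M_2$.*

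We have not been able to decide these assertions. The half-integral question, however, has a negative answer.

**Theorem 1.4** *For every $k\ge3$ there are a box-half-Mengerian hypergraph, an edge collection $\Lambda$, and a vertex $g$ with $d_\Lambda(g)=k$, such that the following holds. If $\Lambda_1,\Lambda_2$ satisfy (E1) and (E2), and satisfy (E3′) at every vertex other than $g$, then $\{d_{\Lambda_1}(g),d_{\Lambda_2}(g)\}=\{0,k\}$. In particular, the hypergraph is not QESP.*

Hence the stronger PESP property of [2] is not necessary either. The same goes for the weaker condition (E1), (E2), (E3′), which is sufficient for half-integral dual solutions [9].

Our proofs are short and rest on Cook's characterization of box-TDI systems [6]. The closest earlier work is that of Chervet, Grappe, and Robert [3], who characterize box-TDI polyhedra through cones, and of Lancini and Pisanu [13], who do the same for ESP descriptions. Lemmas 2.1 and 2.5 below are versions of their results for hypergraphs. The additional observation is that only the cones at *positive* points matter, and these cones are common to (1.1) and (1.2).

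Section 2 contains the proofs. Section 3 gives applications to maximum packings, to chordal graphs, and to the construction of box-perfect graphs.

## 2 Proofs

We use two known results.

**Cook's theorem** ([6]; [15, Theorem 22.9]). *A rational system is box-TDI if and only if it is TDI and, for every rational objective $c$, there is an integral $\tilde c$ with $\lfloor c\rfloor\le\tilde c\le\lceil c\rceil$ such that every optimal solution for $c$ is optimal for $\tilde c$.*

**The perfect matrix theorem** ([5, 14]). *If a $0$–$1$ matrix $A$ has no zero column and (1.2) defines an integral polytope, then the maximal rows of $A$ are the incidence vectors of the maximal cliques of a perfect graph.*

For a level hypergraph $\mathcal F$, let $K(\mathcal F)$ be the cone generated by the incidence vectors of its edges. Write $[p,q]=\{y:p\le y\le q\}$.

- Call $\mathcal F$ *roundable* if, for all integral $p\le q$, every vertex of the polytope $K(\mathcal F)\cap[p,q]$ is the degree vector of an edge collection of $\mathcal F$. Taking $p=q$ shows that every integral point of $K(\mathcal F)$ is then a degree vector.
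- Call $\mathcal F$ *bisectable* if for every edge collection $\Lambda$ there are edge collections $\Lambda_1,\Lambda_2$ with $d_{\Lambda_1}+d_{\Lambda_2}=d_\Lambda$ and $|d_{\Lambda_1}-d_{\Lambda_2}|\le\mathbf 1$.

Neither property is affected by isolated vertices. For a positive rational $h$, let $\mathcal H_h$ be the hypergraph of shortest edges of $\mathcal H$, and let $G_h$ be the hypergraph of heaviest cliques of a graph $G$. We always scale $h$ so that these edges have value one. Then $\mathcal H_h$ and $G_h$ are level, and $h$ is feasible for (1.1) and (1.2), respectively.

**Lemma 2.1** *Suppose that (1.1) or (1.2) is box-TDI. Let $h$ be a positive rational solution of that system, and suppose that $\mathcal F=\{C\in\mathcal E:h(C)=1\}$ is nonempty. Then $\mathcal F$ is roundable.*

**Proof.** We minimize over (1.1) and maximize over (1.2). Put $K=K(\mathcal F)$. Since $h$ is positive, complementary slackness gives the following.

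(1) The point $h$ is optimal for $c$ if and only if $c\in K$. In that case, every optimal dual solution $\alpha$ is supported on $\mathcal F$ and satisfies $A^T\alpha=c$.

The system is TDI, so by (1) every integral point of $K$ is a degree vector of $\mathcal F$. It remains to show that each vertex $z$ of $K\cap[p,q]$ is integral.

Let $\tilde z$ be the rounding of $z$ given by Cook's theorem. The point $h$ is optimal for $z$, and hence for $\tilde z$.

(2) If $f^Ty\ge0$ for all $y\in K$ and $f^Tz=0$, then $f^T\tilde z=0$.

Indeed, for small $\varepsilon>0$, the point $h+\varepsilon f$ is feasible in the case of (1.1), and $h-\varepsilon f$ is feasible in the case of (1.2). This point is optimal for $z$, so it is optimal for $\tilde z$. Comparing its value with that of $h$ proves (2).

Moreover, $\tilde z$ agrees with $z$ in every coordinate where $z$ is integral. Thus every constraint of $K\cap[p,q]$ that is tight at $z$ is tight at $\tilde z$. Since $z$ is a vertex, $z=\tilde z$. ∎

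**Lemma 2.2** *If $\mathcal H$ is level and roundable, then both (1.1) and (1.2) are box-TDI.*

**Proof.** Let $h>\mathbf 0$ satisfy $Ah=\mathbf 1$. For integral $w$, the dual of (1.1) with bounds $l,u$ is

$$\max\{\mathbf 1^T\alpha+l^T\beta-u^T\gamma:\ A^T\alpha+\beta-\gamma\le w,\ \ \alpha,\beta,\gamma\ge\mathbf 0\}, \tag{2.1}$$

where $\gamma(v)=0$ if $u(v)=+\infty$. Suppose it has an optimal solution $(\alpha,\beta,\gamma)$, and put $y=A^T\alpha$. With the same convention, define
$$\psi_v(r)=\max\{l(v)b-u(v)c:\ b-c\le r,\ b,c\ge0\}.$$
Since $\mathbf 1^T\alpha=h^Ty$, the optimal value of (2.1) is
$$\Psi(y)=h^Ty+\sum_{v\in V}\psi_v\bigl(w(v)-y(v)\bigr).$$

Each $\psi_v$ is positively homogeneous. Since $w$ is integral, $w(v)-y'(v)$ is a nonnegative multiple of $w(v)-y(v)$ for every $y'\in[\lfloor y\rfloor,\lceil y\rceil]$. So $\Psi$ is finite and affine on this box. Consequently some vertex $y'$ of $K(\mathcal H)\cap[\lfloor y\rfloor,\lceil y\rceil]$ has $\Psi(y')\ge\Psi(y)$.

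By roundability, $y'=A^T\alpha'$ for an integral $\alpha'\ge\mathbf 0$. For integral $r$, a finite maximum $\psi_v(r)$ is attained at integral $b,c$. This gives an integral optimal solution of (2.1).

The dual of (1.2) with bounds is

$$\min\{\mathbf 1^T\alpha-l^T\beta+u^T\gamma:\ A^T\alpha-\beta+\gamma\ge w,\ \ \alpha,\beta,\gamma\ge\mathbf 0\}. \tag{2.2}$$

The same argument applies with $\psi_v(r)=\min\{u(v)c-l(v)b:\ c-b\ge r,\ b,c\ge0\}$ and a vertex $y'$ satisfying $\Psi(y')\le\Psi(y)$. ∎

**Proof of Theorem 1.1.** By Lemmas 2.1 and 2.2, each of (i) and (ii) is equivalent to roundability. We may therefore delete isolated vertices. Then (iii) implies (ii) by definition.

If (ii) holds, the polytope (1.2) is integral by the Edmonds–Giles theorem [11]. No edge of a level hypergraph contains another. So the perfect matrix theorem shows that the edges are the maximal cliques of a graph, and this graph is box-perfect by (ii). ∎

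The next lemma explains why positive points suffice.

**Lemma 2.3** *Let $\alpha\in\mathbb Q_+^{\mathcal E}$.*

*(a) There are a positive rational $h$ and a vector $\alpha'\ge\mathbf 0$, supported on the $h$-shortest edges, with $\mathbf 1^T\alpha'\ge\mathbf 1^T\alpha$ and $A^T\alpha'\le A^T\alpha$.*

*(b) There are a positive rational $h$ and a vector $\alpha'\ge\mathbf 0$, supported on the $h$-heaviest edges, with $\mathbf 1^T\alpha'\le\mathbf 1^T\alpha$ and $A^T\alpha'\ge A^T\alpha$.*

**Proof.** Put $d=A^T\alpha$ and $c=\mathbf 1-\varepsilon A\mathbf 1$, where $\varepsilon$ is rational and $0<\varepsilon<1/|V|$.

For (a), let $\alpha'$ be a vertex of the polytope $\{\xi\ge\mathbf 0:A^T\xi\le d\}$ that maximizes $c^T\xi$. There are finitely many vertices, so for sufficiently small $\varepsilon$ the vertex $\alpha'$ also maximizes $\mathbf 1^T\xi$. By duality, there is a rational $x\ge\mathbf 0$ such that $Ax\ge c$, with equality on the support of $\alpha'$. Put $h=x+\varepsilon\mathbf 1$. Then $Ah\ge\mathbf 1$, with equality on that support.

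For (b), minimize $c^T\xi$ over $\{\xi\ge\mathbf 0:A^T\xi\ge d\}$. The minimum is attained at a vertex because $c>\mathbf 0$. The rest is the same, with $Ax\le c$. ∎

**Lemma 2.4** *A hypergraph $\mathcal H$ is box-Mengerian if and only if every $\mathcal H_h$ is roundable. A graph $G$ is box-perfect if and only if every $G_h$ is roundable.*

**Proof.** Necessity is Lemma 2.1. For sufficiency, take a rational optimal solution of (2.1). By Lemma 2.3(a), we may assume that its part $\alpha$ is supported on some $\mathcal H_h$. Then (2.1) has the same optimal value for $\mathcal H_h$ as for $\mathcal H$. By Lemma 2.2, this value is attained by an integral solution. For graphs, use (2.2) and Lemma 2.3(b). ∎

**Lemma 2.5** *A bisectable level hypergraph is ESP and roundable. A hypergraph $\mathcal H$ is ESP if and only if every $\mathcal H_h$ is bisectable. A graph $G$ is ESP if and only if every $G_h$ is bisectable.*

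**Proof.** In a level hypergraph we have $|\Lambda|=h^Td_\Lambda$, so a bisection satisfies $|\Lambda_1|+|\Lambda_2|=|\Lambda|$. Thus a bisectable level hypergraph is ESP. It is box-Mengerian by [2, Corollary 1.3], and hence roundable by Lemma 2.1.

Suppose $\mathcal H$ is ESP. Let $\Lambda$ be an edge collection of $\mathcal H_h$, and let $\Lambda_1,\Lambda_2$ satisfy (E1)–(E3). Then
$$|\Lambda|\le|\Lambda_1|+|\Lambda_2|\le h^T(d_{\Lambda_1}+d_{\Lambda_2})\le h^Td_\Lambda=|\Lambda|.$$
Equality holds throughout. So $\Lambda_1,\Lambda_2$ consist of edges of $\mathcal H_h$, and $d_{\Lambda_1}+d_{\Lambda_2}=d_\Lambda$ because $h>\mathbf 0$. By (E3), they form a bisection. For an ESP graph, the same chain holds with the inequalities reversed.

Conversely, suppose every $\mathcal H_h$ is bisectable, and let $\Lambda$ be an edge collection of $\mathcal H$. Lemma 2.3(a) gives $h$ and $y\in K(\mathcal H_h)$ with $y\le d_\Lambda$ and $h^Ty\ge|\Lambda|$. Take a vertex of $K(\mathcal H_h)\cap[\mathbf 0,d_\Lambda]$ that maximizes $h$. By roundability, it equals $d_\Omega$ for an edge collection $\Omega$ of $\mathcal H_h$. Then $|\Omega|\ge|\Lambda|$ and $d_\Omega\le d_\Lambda$, so a bisection of $\Omega$ satisfies (E1)–(E3) for $\Lambda$.

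For graphs, Lemma 2.3(b) gives $y\in K(G_h)$ with $y\ge d_\Lambda$ and $h^Ty\le|\Lambda|$. Minimize $h$ over $K(G_h)\cap[d_\Lambda,\lceil y\rceil]$, and bisect the resulting collection. ∎

**Proof of Theorem 1.2.** Let $\mathcal F$ be level. By the proof of Theorem 1.1, the following are equivalent: $\mathcal F$ is roundable; $\mathcal F$ is box-Mengerian; the edges of $\mathcal F$ are the maximal cliques of a box-perfect graph. The box-TDI statements now follow from Lemma 2.4.

Similarly, the following are equivalent: $\mathcal F$ is bisectable; $\mathcal F$ is ESP; the edges of $\mathcal F$ are the maximal cliques of an ESP graph. Lemma 2.5 gives all of this except that the first property implies the third. For that implication, a bisectable $\mathcal F$ is roundable, so its edges are the maximal cliques of a graph, and the bisections show that this graph is ESP. The ESP statements now follow from Lemma 2.5. ∎

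**Proof of Corollary 1.3.** By Lemmas 2.4 and 2.5 and the equivalences just stated, each of (i) and (ii) is equivalent to

(∗) every roundable level hypergraph is bisectable.

Clearly (∗) implies (iii). Assume (iii), and let $\Lambda$ be an edge collection of a roundable level hypergraph $\mathcal F$. We use vertex duplication, as Cameron [1] does for graphs.

Replace each vertex $v$ by $\max\{1,\lceil d_\Lambda(v)/2\rceil\}$ copies. Replace each edge by all sets obtained by choosing one copy of each of its vertices. The resulting hypergraph $\mathcal F'$ is level. Let $\pi$ be the map that sums the coordinates of the copies of each vertex. Then
$$K(\mathcal F')=\{y'\ge\mathbf 0:\pi y'\in K(\mathcal F)\}.$$

(1) $\mathcal F'$ is roundable.

Let $y'$ be a vertex of $K(\mathcal F')\cap[p,q]$, and put $y=\pi y'$. At most one copy of each vertex has a fractional coordinate, since otherwise weight could be shifted in both directions between two copies.

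Suppose $y$ is not integral. Then it is not a vertex of $K(\mathcal F)\cap[\lfloor y\rfloor,\lceil y\rceil]$. So $y\pm\delta\in K(\mathcal F)$ for an arbitrarily small nonzero $\delta$ supported on the fractional coordinates of $y$. Applying $\pm\delta$ to the corresponding fractional copies shows that $y'$ is not a vertex, a contradiction.

Hence $y$ and $y'$ are integral. Write $y$ as a degree vector of $\mathcal F$, and distribute the occurrences of each vertex among its copies according to $y'$. This proves (1).

Lift $\Lambda$ to an edge collection $\Lambda'$ of $\mathcal F'$ with $d_{\Lambda'}\le\mathbf 2$. Let $h$ witness that $\mathcal F'$ is level, and choose a positive integer $N$ with $Nh$ integral. Replace each vertex $v$ of $\mathcal F'$ by $Nh(v)$ vertices lying in exactly the same edges. This only repeats coordinates, so it preserves roundability. The result is $N$-uniform, and it is box-Mengerian by Lemma 2.2.

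By (iii), $d_{\Lambda'}$ is the sum of the degree vectors of two matchings of $\mathcal F'$. Their projections to $\mathcal F$ have degree vectors that sum to $d_\Lambda$ and are at most $\lceil d_\Lambda/2\rceil$. So they bisect $\Lambda$, and (∗) holds. ∎

**Proof of Theorem 1.4.** Take a vertex $g$, and vertices $r_i,s_i,t_i$ for $1\le i<k$. Define
$$P_i=\{g,r_{i-1},r_i\}\qquad(1\le i\le k),$$
where $r_0$ and $r_k$ are omitted, and
$$X_i=\{r_i,s_i\},\qquad Y_i=\{r_i,t_i\},\qquad Z_i=\{s_i,t_i\}\qquad(1\le i<k).$$
Add to each of these sets a private vertex, and take the resulting sets as edges.

(1) Consider a system of equations of the forms $(A^T\alpha)(v)=b_v$ and $\alpha(C)=b_C$, with integral right-hand sides. If it has a unique solution, then that solution is half-integral.

Equations at private vertices have the second form. Call an equation *local to $i$* if it is the equation at $s_i$ or $t_i$, or if it fixes one of $\alpha(X_i),\alpha(Y_i),\alpha(Z_i)$. The only other equation that can contain these three variables is the one at $r_i$. By uniqueness, the equations local to $i$ have rank two or three.

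If the rank is three, the three variables are integral, because the local coefficient matrix is totally unimodular. The equation at $r_i$, if present, then prescribes an integral value for $\alpha(P_i)+\alpha(P_{i+1})$.

If the rank is two, the equation at $r_i$ is present and raises the rank on these three variables to three. They can then be solved for any value of $\alpha(P_i)+\alpha(P_{i+1})$, so no condition is imposed on that sum.

Hence $(\alpha(P_1),\dots,\alpha(P_k))$ is the unique solution of a system that prescribes integral values for some sums of consecutive entries. Such a system is totally unimodular, so these entries are integral. For each $i$ of rank two, the remaining three variables solve a nonsingular system with integral right-hand side. Its rows are unit vectors or rows of the incidence matrix of a triangle, so its determinant is $\pm1$ or $\pm2$. This proves (1).

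In a basic solution of (2.1), the vector $\alpha$ is determined by a system as in (1). Each nonzero entry of $\beta$ or $\gamma$ equals $\pm(w-A^T\alpha)(v)$ for some $v$. So all basic solutions are half-integral, and the hypergraph is box-half-Mengerian.

Let $\Lambda$ contain each $Z_i$ three times and every other edge once. Then $d_\Lambda(g)=k$, and each of $r_i,s_i,t_i$ has degree four. Let $\Lambda_1,\Lambda_2$ be as in the theorem. Condition (E2) at the private vertices, together with (E1), shows that they partition $\Lambda$.

Let $z(C)$ be the multiplicity of $C$ in $\Lambda_1$ minus its multiplicity in $\Lambda_2$. Then $z(P_i),z(X_i),z(Y_i)\in\{1,-1\}$. By (E3′), each of $s_i,t_i,r_i$ has degree two on both sides, so
$$z(X_i)+z(Z_i)=0,\qquad z(Y_i)+z(Z_i)=0,\qquad z(P_i)+z(P_{i+1})+z(X_i)+z(Y_i)=0.$$
Thus $z(X_i)=z(Y_i)$, which forces $z(P_i)=z(P_{i+1})$. All $k$ edges through $g$ therefore lie on the same side. Since $k>2\lceil k/4\rceil$ for $k\ge3$, condition (E3′) fails at $g$. ∎

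## 3 Applications

### 3.1 Maximum packings

For $w\in\mathbb Z_+^V$, a *$w$-packing* is an edge collection $\Lambda$ with $d_\Lambda\le w$. In a Mengerian hypergraph, the integer Carathéodory theorem of Cook, Fonlupt, and Schrijver [7] gives a maximum $w$-packing with fewer than $2|V|$ distinct edges. Chervet, Grappe, and Vallée [4] obtained decompositions with no more terms than the dimension for simplicial box-TDI cones in the nonnegative orthant. The cones below need not be simplicial.

**Theorem 3.1** *Let $\mathcal H$ be box-Mengerian, and let $w\in\mathbb Z_+^V$.*

*(a) There is a maximum $w$-packing whose distinct edges have linearly independent incidence vectors. In particular, it has at most $|V|$ distinct edges.*

*(b) Given an oracle that returns a shortest edge for nonnegative rational lengths, a maximum $w$-packing can be found in time polynomial in $|V|$ and the encoding length of $w$.*

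**Proof.** (a) As in the proof of Lemma 2.5, Lemmas 2.3 and 2.4 give a maximum $w$-packing $\Omega$ consisting of edges of some $\mathcal H_h$. Put $K=K(\mathcal H_h)$.

(1) Let $y\in K$ be integral, and let $C$ be an edge of $\mathcal H_h$ such that $\chi^C$ lies in the smallest face of $K$ containing $y$. Then $y-\chi^C\in K$.

Indeed, $y-\varepsilon\chi^C\in K$ for small $\varepsilon>0$. So $K\cap[y-\chi^C,y]$ has a vertex other than $y$. By roundability, this vertex is $y-\chi^S$ with $\emptyset\ne S\subseteq C$, and both $y$ and $y-\chi^S$ are degree vectors of $\mathcal H_h$. Hence $h(S)$ is an integer. Since $h>\mathbf 0$ and $h(C)=1$, we have $S=C$. This proves (1).

We now use the standard pulling argument. Start with $y=d_\Omega$. If $y\ne\mathbf 0$, choose $C$ as in (1), and let $m\ge1$ be the largest integer with $y'=y-m\chi^C\in K$. By (1), $\chi^C$ lies outside the smallest face containing $y'$, and hence outside the linear span of that face.

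By induction on the dimension of the face, $y'$ is a nonnegative integral combination of linearly independent edges in that face. Adding $m$ copies of $C$ gives such a combination for $y$. The resulting packing has size $h^Ty=|\Omega|$.

(b) The oracle solves the separation problem for (1.1). So, for any $d\in\mathbb Z_+^V$, the minimum $\tau(d)$ of $d^Tx$ over (1.1) and an optimal vertex can be computed in polynomial time [12]. Since $\mathcal H$ is Mengerian, this vertex is a $0$–$1$ vector, and $\tau(d)$ is the maximum size of a $d$-packing.

Assume $\tau=\tau(w)>0$. Lowering one coordinate at a time by binary search, find a minimal integral $d\le w$ with $\tau(d)=\tau$. Let $U$ be its support. For $v\in U$, let $x^v$ be an optimal vertex for $d-\chi^{\{v\}}$. Its value is at most $\tau-1$, while $d^Tx^v\ge\tau$. So $x^v(v)=1$ and $d^Tx^v=\tau$.

Let $h$ equal the average of the $x^v$ on $U$, and equal $2$ outside $U$. Then $h$ is positive and feasible, and $d^Th=\tau$. By complementary slackness, any $d$-packing of size $\tau$ consists of edges of length one and has degree vector $d$. By Theorem 1.2, the edges of length one are the maximal cliques of a perfect graph $G$ on $U$.

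The oracle determines $G$. Put $\varepsilon=1/(3|U|)$, and note that all entries of $h$ are positive multiples of $1/|U|$. Distinct $u,v\in U$ are therefore adjacent exactly when the shortest edge for $h-\varepsilon\chi^{\{u,v\}}$ has length $1-2\varepsilon$.

Since $G$ is perfect, a smallest collection $\Lambda$ of cliques with $d_\Lambda\ge d$ can be found in polynomial time [12, Section 9.4]. We know that $|\Lambda|\le\tau$, so
$$\tau=h^Td\le h^Td_\Lambda\le|\Lambda|\le\tau.$$
Thus $d_\Lambda=d$, and all members of $\Lambda$ are maximal cliques. Hence $\Lambda$ is a maximum $w$-packing of $\mathcal H$. ∎

### 3.2 Chordal graphs

Ding, Zang, and Zhao [10] verified their conjecture for split graphs, by showing that the maximal cliques of a box-perfect split graph form a totally unimodular matrix. A local form of this statement holds for all chordal graphs.

**Theorem 3.2** *Let $G$ be a graph whose maximal cliques have linearly independent incidence vectors, for instance a chordal graph. The following are equivalent:*

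*(i) $G$ is box-perfect;*

*(ii) for every positive rational $h$, the incidence matrix of $G_h$ is totally unimodular;*

*(iii) $G$ is ESP.*

**Proof.** In a perfect elimination ordering of a chordal graph, distinct maximal cliques have distinct first vertices. So their incidence vectors are linearly independent.

Assume (i). Then $G_h$ is roundable by Lemma 2.4. Let $B$ be a nonsingular square submatrix of its incidence matrix, with rows $I$ and columns $J$. Let $b\in\mathbb Z^J$ be such that $\lambda=(B^T)^{-1}b\ge\mathbf 0$, and put $y=\sum_{C\in I}\lambda(C)\chi^C$.

By linear independence, the cliques in $I$ generate a face of $K(G_h)$, and $y$ is the only point of this face that equals $b$ on $J$. Therefore $y$ is a vertex of $K(G_h)\cap[\lfloor y\rfloor,\lceil y\rceil]$. It is a degree vector, so $\lambda$ is integral, again by linear independence.

Any integral $b$ meets the requirement $\lambda\ge\mathbf 0$ after adding a large integral multiple of $B^T\mathbf 1$. Hence $B^{-1}$ is integral and $\det B=\pm1$. This proves (ii).

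Assume (ii), and let $\Lambda$ be an edge collection of $G_h$. Repeating rows preserves total unimodularity. By the Ghouila-Houri theorem [15, Theorem 19.3], $\Lambda$ can be split into two parts whose degrees differ by at most one at each vertex. So every $G_h$ is bisectable, and Lemma 2.5 gives (iii).

Finally, (iii) implies (i) by Lemmas 2.5 and 2.4. ∎

### 3.3 Directed cuts and matroid ports

Theorem 1.2 turns every box-Mengerian hypergraph into a source of box-perfect graphs. We record two instances.

**Corollary 3.3** *Let $D$ be a weakly connected digraph that is not strongly connected, with positive rational arc capacities. Its directed cuts of minimum capacity are the maximal cliques of a box-perfect graph.*

**Proof.** The hypergraph of directed cuts is box-Mengerian, by the Edmonds–Giles strengthening of the Lucchesi–Younger theorem [11]. Apply Theorem 1.2(a). ∎

**Corollary 3.4** *Let $\ell$ be an element of a matroid $M$ that is neither a loop nor a coloop. Suppose that $M$ has no $U_{2,4}$-minor or $F_7^*$-minor using $\ell$, and no minor that is a series extension of $F_7$ with $\ell$ in the series pair. For any positive rational lengths, the shortest sets $C-\{\ell\}$, where $C$ is a circuit through $\ell$, are the maximal cliques of an ESP graph.*

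**Proof.** The $\ell$-port of $M$ is ESP by [2, Theorem 3.8]. Apply Theorem 1.2(a). ∎
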